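# Every Palette Trade-off Occurs in Self-Directed Learning of Bounded-Cut Graph Labelings

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-directed learner predicts the labels of a known graph in an order of its choice, under the promise that few edges join different labels. One policy has a worst-case loss for each number of available labels. We ask which trade-offs among these losses a graph can impose, and give a complete answer up to a common additive constant: the Pareto frontier can be any nonempty finite antichain of nondecreasing integer vectors. Every such frontier occurs on a simple unweighted graph of treewidth two, simultaneously for free, connected, and neighbor-anchored exploration. The classification follows from a simulation theorem, by which the palettes of one graph reproduce the mistake bounds of any nested sequence of binary classes on a finite domain. Two open problems of Zhou (2026) are settled as consequences. The overhead of transferring an optimal policy between nonadjacent palettes is unbounded, and no function of treewidth bounds the palette at which the minimax value stabilizes. We also show that evaluating the minimax value is PSPACE-complete for every fixed palette.

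**Keywords:** self-directed learning; bounded cuts; Pareto frontier; policy transfer; treewidth; PSPACE-completeness.

## 1 Introduction

Suppose that an assistant for checking a land-use map must be built before the map's legend is settled. It will choose a parcel, propose a category, and be corrected when it is wrong. The legend may end up with two categories or with ten. Ideally one procedure would be nearly optimal in every case. Failing that, its designer needs to know what a good guarantee for one legend costs on the others. Which compromises can the map force?

We study this question in the model of Zhou (2026). Let $G=(V,E)$ be a connected graph. The cut cost $C_G(h)$ of a labeling $h$ is the total weight of the edges whose ends have different labels. For a budget $\gamma$ and a palette $[q]=\{1,\dots,q\}$ with $q\ge2$, the feasible targets form the class

$$\mathcal H^{(q)}_\gamma(G)=\{h:V\to[q]\;:\;C_G(h)\le\gamma\}.$$

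A deterministic policy repeatedly selects an unqueried vertex, predicts its label, and sees the truth, until no vertex remains. We take policies to be defined on all histories, feasible or not. Write $M(A,h)$ for the number of mistakes of $A$ on $h$. For a class $\mathcal C$, put

$$L(A,\mathcal C)=\max_{h\in\mathcal C}M(A,h),\qquad v(\mathcal C)=\min_A L(A,\mathcal C).$$

For a fixed instance, abbreviate $L_q(A)=L(A,\mathcal H^{(q)}_\gamma(G))$ and $m_q=v(\mathcal H^{(q)}_\gamma(G))$.

Besides this *free-order* protocol there are two local ones. In *connected-prefix* play, each query after the first has a queried neighbor. In *neighbor-anchored* play, the prediction must also be the label of such a neighbor.

An $s$-label policy $A$ has the *loss vector* $(L_2(A),\dots,L_s(A))$. The *palette frontier* $\operatorname{Front}_s(G,\gamma)$ is the set of coordinatewise minimal loss vectors. The frontiers determine the values $m_q$, and hence the first palette $q_0$ from which these values are constant. They also determine the transfer overhead

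$$\Delta^-_{r\leftarrow s}=\min\{L_r(A)-m_r: L_s(A)=m_s\}\qquad(r<s).$$

**Why one might expect restrictions.** On a tree, the frontier is one constant vector (Zhou, 2026, Proposition 2.9 and Corollary 2.10). On any graph, all palettes share one inequality, and merging labels preserves feasibility. Gadgets are also harder to use than in optimization, because the learner may query a gadget first and learn whatever it encodes.

### Main results

**Palettes can imitate any nested classes.** Let $\mathcal C_2\subseteq\mathcal C_3\subseteq\cdots$ be nonempty subsets of $\{0,1\}^n$. Theorem 4.1 gives a simple unweighted graph of treewidth two, a budget, and an integer $\mu$ with the following property. One policy can guarantee losses $\mu+\ell_q$ on the palettes $q$ exactly when one policy can guarantee losses $\ell_q$ on the classes $\mathcal C_q$. This holds in all three protocols.

**Monotonicity is the only restriction on a frontier.** Up to adding a constant to all entries, the palette frontiers are exactly the nonempty finite antichains of nondecreasing integer vectors (Theorem 5.1). All of them occur at treewidth two, which is best possible in view of the result for trees. For example, a graph can force every policy to be arbitrarily far from optimal on all but one of the palettes $2,\dots,s$.

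**Two open problems are settled.** Open Problem 2 of Zhou (2026) asks whether $\Delta^-_{r\leftarrow s}$ is unbounded when $s\ge r+2$. It is (Corollary 5.3). Open Problem 3 asks whether $q_0\le\operatorname{tw}(G)+2$ for unweighted graphs. In fact every value of $q_0$ occurs at treewidth two (Corollary 5.2).

**Exact evaluation is PSPACE-complete.** Theorem 6.3 proves this for unweighted graphs, every fixed palette, and each protocol. The previous lower bound was NP-hardness, together with coNP-hardness, for two labels.

### Relation to prior work

**Palette effects for bounded cuts.** The closest work is Zhou (2026). Using separate constructions, it realizes every stabilization threshold (Theorem 3.5), every transfer overhead for adjacent palettes (Theorem 4.1), and overhead one for every pair of palettes (Theorem 4.6). One case of the last result is computer-assisted. All three are special cases of Theorem 5.1 below. We borrow two ideas from that paper: bundles of two-edge paths that reward the adversary for separating their ends, and punctured Boolean cubes as test classes.

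**Self-directed and graph prediction.** The protocol goes back to Goldman, Rivest, and Schapire (1993) and Goldman and Sloan (1994). Devulapalli and Hanneke (2024) characterize its value for a single class. Sokolov et al. (2025) study it for convex graph labelings. Cut budgets under an adversarial order were studied by Cesa-Bianchi, Gentile, and Vitale (2009). Koolen (2013) asks an analogous Pareto question about regret against several experts.

**Universality and complexity.** Spin systems can reproduce arbitrary low-energy behavior by using auxiliary spins (De las Cuevas and Cubitt, 2016). Such simulations do not by themselves preserve mistake bounds, since auxiliary vertices can be queried. Schaefer (2000) proved PSPACE-completeness of the adversarial-order mistake bound for classes given by circuits. We use two standard devices: aggregation of integer equations (Glover and Woolsey, 1972) and the representation of quadratic Boolean polynomials by cuts (Boros and Hammer, 2002).

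Section 2 turns linear constraints into a single cut budget. Section 3 builds a gadget that counts labels. Sections 4 and 5 prove the simulation and classification theorems, and Section 6 treats complexity.

## 2 Frames and bundled pairs

We first describe graphs at a level where one can prescribe which pairs of vertices disagree.

**Definition 2.1.** A *frame* consists of a finite set $Y$ of *hubs*, a simple graph $J$ on $Y$ with positive integer weights, a nonempty set $P$ of two-element subsets of $Y$ called *pairs*, and a *menu* $\mathcal F\subseteq2^P$. A labeling *splits* a pair if it gives the two ends different labels. We require that:

1. the graph $J\cup P$ is connected;
2. all members of $\mathcal F$ have the same size, and their indicator vectors are exactly the $0/1$ solutions of a system of linear equations with integer coefficients;
3. some labeling of $Y$ has its set of split pairs in $\mathcal F$.

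Let $\Gamma$ be the least value of $C_J$ among the labelings in condition 3, with any number of labels allowed. Those attaining it are *admissible*. Edges of $J$ are called *direct edges*. They have weight one except in Section 6.

Given positive integers $n_p$ for $p\in P$, form $G$ from $J$ by joining the ends of each pair $p$ with $n_p$ new paths of two unit-weight edges. The new vertices are *midpoints*, and a midpoint is *split* if its pair is. A labeling of $G$ is *regular* if it is admissible on $Y$ and every midpoint agrees with one of its ends.

Attaching a new vertex to one vertex, or to two adjacent vertices, preserves the property of having treewidth at most two. Hence $G$ has this property whenever $J\cup P$ does.

The learner will reveal hubs in two ways.

- To *guess* a hub, query it and predict the revealed label of one of its neighbors in $J$.
- To *read* a hub $y$ from a queried hub $y'$ paired with it, query a midpoint of that pair and predict the label of $y'$. Then query $y$ and predict the midpoint's label.

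A *hub policy* starts by predicting label $1$ at some hub, which also counts as a guess. It reveals the other hubs by guesses and reads. Finally it queries the remaining midpoints, predicting the label of an end at each. Such a policy is neighbor-anchored and can run on every palette.

It suffices to describe a hub policy on regular targets. Once the history rules these out, the policy finishes any read in progress and continues arbitrarily along the connected graph $J\cup P$.

**Lemma 2.2.** *For every frame there are positive integers $n_p$ and an integer $T$ such that, with budget $\gamma=T+\Gamma$:*

*(i) every regular labeling is feasible and has exactly $T$ split midpoints;*

*(ii) on a regular target, a hub policy makes at most $T$ mistakes plus its number of wrong guesses;*

*(iii) on any other feasible target, a hub policy makes at most $T$ mistakes.*

*If $\mathcal F=\{P\}$, one may take $n_p=\Gamma+2|Y|$ for all $p$ and $T=\sum_pn_p$.*

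*Proof.* Write the menu equations as $f_1(\chi)=\dots=f_m(\chi)=0$. We may assume that $f_m(\chi)$ is $\sum_p\chi_p$ minus the common size of the members of $\mathcal F$. Choose an integer $R$ exceeding every $|f_i|$ on $\{0,1\}^P$, and so large that

$$\sum_iR^if_i(\chi)=\sum_pc_p\chi_p-t$$

has all $c_p>0$. This sum vanishes at a $0/1$ vector only if every $f_i$ does, since otherwise the first nonzero $f_i(\chi)$ would be divisible by $R$. If $\mathcal F=\{P\}$, simply take $c_p=1$ and $t=|P|$. Put

$$\Lambda=\Gamma+2|Y|,\qquad n_p=\Lambda c_p,\qquad T=\Lambda t.$$

For a labeling $h$, let $S$ count the split midpoints. Then $S$ is a multiple of $\Lambda$, and $S=T$ exactly when the split pairs form a member of $\mathcal F$. Let $e_1$ and $e_2$ count, respectively, the split and unsplit midpoints that agree with neither end. We have

$$C_G(h)=C_J(h)+S+e_1+2e_2. \tag{1}$$

This gives (i). On a regular target, a read costs one mistake if its midpoint is split and none otherwise. Any other midpoint can be mispredicted only if it is split. This gives (ii).

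Now let $h$ be feasible. Since $\Gamma<\Lambda$, equation (1) implies $S\le T$. If $S=T$, then $C_J(h)\ge\Gamma$, so (1) forces $h$ to be regular. Otherwise $S\le T-\Lambda$, and a hub policy makes at most

$$|Y|+S+e_2\le|Y|+\frac{T+\Gamma+S}{2}\le T$$

mistakes. □

Thus reads are paid for by the constant $T$, and only wrong guesses need to be counted.

## 3 Counting labels at treewidth two

A clique of $j$ hubs with all pairs split requires $j$ labels, but has large treewidth. We instead build a gadget that compares only one of its labels with the others. If two of its labels coincide, the learner can rule out one comparison in advance and save a mistake.

### 3.1 Links

A *link* from a hub $r$ to a hub $e$ consists of a direct edge $re$ and five new hubs, called *arms*. Each arm has a direct edge to $r$ and is paired with $e$. Call an arm split if its pair is split.

Suppose $\kappa$ arms are split. If $h(e)=h(r)$, the direct edges of the link cost exactly $\kappa$. Otherwise they cost at least $6-\kappa$, with equality exactly when all split arms have label $h(r)$. We use three states.

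| State | Split arms | Least cost | Condition at least cost |
|---|---|---|---|
| equal | 0 | 0 | $h(e)=h(r)$ |
| unequal | 4 | 2 | $h(e)\ne h(r)$ |
| free | 3 | 3 | both relations are possible |

### 3.2 Testers

Fix $j\ge2$. A *tester of level $j$* with root $x$ has the following parts.

- There are *roles* $r_i$ for $i\in\mathbb Z_{j-1}$, each paired with $x$.
- There is a *bus* $u$, with a link from each role to $u$.
- There are *signals* $e_k$ for $k\in\mathbb Z_{3(j-1)}$, with a link from $x$ to each signal.
- Each signal $e_k$ is paired with five *flags* $f_{k,1},\dots,f_{k,5}$.

Role indices are taken modulo $j-1$. For each signal index $k$ and each $a\in[5]$, *mode* $(k,a)$ prescribes these split pairs.

- Every role pair is split. The only split flag pair is $e_kf_{k,a}$.
- The link from $r_k$ to $u$ is equal. All other links to $u$ are unequal.
- The link to $e_k$ is free, with arms $1,2,3$ split. The link to $e_{k+1}$ is unequal. All other signal links are equal.
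- In every unequal link, the unsplit arm is arm $a$.

Each mode splits $5j-1$ pairs. By the table, its direct edges cost at least $2(j-2)+3+2=2j+1$. Call a labeling of the tester's hubs *tight* if it follows a mode and has this cost. Giving the roles distinct labels shows that every mode has a tight labeling, for any label of the root. A labeling with no split pair and cost zero is constant.

Regard pairs as edges. After removing flags and arms, what remains is a copy of $K_{2,j-1}$ with pendant edges at $x$. So a tester has treewidth at most two.

**Lemma 3.1.** *Suppose that the root has been queried and that the tester's hubs have a constant or tight labeling. Guesses and reads can reveal all these hubs with no wrong guess in the constant case, and at most two in the tight case. If a tight labeling uses fewer than $j$ labels, there is at most one wrong guess.*

*Proof.* Read the roles. If they have the root's label, the labeling is constant and every further guess is correct. Otherwise it is tight.

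If two roles have the same label, choose $k_0$ so that $r_{k_0}$ is one of them. No mode $(k_0,a)$ is then possible, because the bus would have to agree with $r_{k_0}$ and disagree with the other role. If the roles are distinct, choose $k_0$ arbitrarily.

Guess $e_{k_0+1},e_{k_0+2},\dots$ with the root's label until a guess is wrong, say at $e_l$. This must happen, since one signal link is unequal. Read the flags of $e_l$.

If the pair $e_lf_{l,a}$ is split, the mode is $(l,a)$. In the link to $e_{l+1}$, any arm other than $a$ has the root's label. Guess one such arm and read $e_{l+1}$ from it.

If no flag pair of $e_l$ is split, its link is neither equal nor free, so the mode has first coordinate $l-1$. The signal $e_{l-1}$ has already been queried unless $l-1=k_0$. In that case, guess it with the root's label.

In both cases the first coordinate $k$ of the mode is now known, and $e_k$ and $e_{k+1}$ have been queried. Guess the remaining signals with the root's label and the bus with the label of $r_k$. These guesses are correct. Then read all remaining arms and flags.

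A second wrong guess can occur only if $k=k_0$. With fewer than $j$ labels, two of the $j-1$ roles coincide, because all avoid the root's label. Then $k\ne k_0$. □

In the next lemma the tester includes the midpoints of its pairs.

**Lemma 3.2.** *Fix a root label $\alpha\in[j]$, and suppose no other vertex of the tester has been queried. An adversary can answer all queries to those vertices with labels in $[j]$ so that the hub labeling is tight, every midpoint agrees with an end, every split midpoint is mispredicted, and at least two other nonroot vertices are mispredicted.*

*Proof.* Give the roles the $j-1$ labels other than $\alpha$, and let $\beta$ be one of these labels. Answer every split midpoint with an end label different from the prediction. For the role pairs, the end labels are already fixed.

The remaining vertices fall into groups. Each group consists of a *center*, which is the bus or a signal, the hubs paired with it, and the midpoints of those pairs. If $j=2$, give the entire bus group the label of the only role. This is consistent with every mode.

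Consider the first query $w$ in a group not yet labeled. If $w$ is an arm or a midpoint of an arm's pair, let $a$ be the index of that arm. Otherwise put $a=1$. Choose the mode as follows.

- If $w$ is in the bus group, use a mode $(k,a)$ for which the label of $r_k$ differs from the prediction.
- If $w$ is in the group of $e_l$ and the prediction is $\alpha$, use mode $(l-1,a)$.
- If $w$ is in the group of $e_l$ and the prediction is not $\alpha$, use mode $(l+1,a)$. There are at least three signals, so the link to $e_l$ is equal.

Write the chosen mode as $(k,a)$, and give $e_{k+1}$ label $\beta$. Tightness now determines all hub labels outside the group of $e_k$. In each case $w$ is not a split midpoint, and it receives the label of its center. That label differs from the prediction.

The group of $e_k$ is still untouched. It has two tight labelings using $\alpha$ and $\beta$, related by exchanging these labels. Its split midpoints have end labels $\{\alpha,\beta\}$ in both. At the first query to any other vertex of this group, choose a labeling of the two that makes the prediction wrong. This is the second additional mistake. □

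## 4 Simulation of nested classes

**Theorem 4.1.** *Let $n\ge1$, and let $\mathcal C_2\subseteq\mathcal C_3\subseteq\cdots$ be nonempty subsets of $\{0,1\}^n$. There are a connected simple unweighted graph $G$ of treewidth two and integers $\gamma,\mu$ with the following properties.*

*(i) For every policy $A$ on $\{0,1\}^n$, one neighbor-anchored policy $B$ on $G$ satisfies*

$$L_q(B)\le\mu+L(A,\mathcal C_q)\qquad\text{for all }q\ge2.$$

*(ii) For every $s\ge2$ and every free-order $s$-label policy $B$ on $G$, some policy $A$ on $\{0,1\}^n$ satisfies*

$$L_q(B)\ge\mu+L(A,\mathcal C_q)\qquad\text{for }2\le q\le s.$$

*Proof.* The graph has a module for each coordinate. A regular target activates one collection of testers, which names the entire binary word. Every module contains collections for every word, so the adversary can put the active one in the module that the learner enters last.

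**Construction.** Add a free coordinate $0$, and write words as $z=(z_0,g)$ with $g\in\bigcup_q\mathcal C_q$. Let $j(z)$ be the least $q$ with $g\in\mathcal C_q$, and let $j^*$ be the largest of these levels.

Take two paired hubs $o_0,o_1$, called *poles*. For $0\le i\le n$, add a hub $x_i$ with direct edges to both poles. Add four *voters* paired with $x_i$. For each $b\in\{0,1\}$, two of them have a direct edge to $o_b$ and are said to be on side $b$.

For every word $z$, coordinate $i$, and $c\in\{1,2\}$, attach a *bank* $(z,i,c)$ at $x_i$. It consists of:

- $n$ testers of level $j(z)$ with root $x_i$;
- a *switch* paired with $x_i$;
- $5n(j^*-j(z))$ *padding hubs* paired with $x_i$, of which $2n(j^*-j(z))$ also have a direct edge to $x_i$.

These pieces share only the root. Each $x_i$ is attached to two adjacent hubs of $J\cup P$, as is each voter, and the banks are attached at cut vertices. Hence $J\cup P$ has treewidth two.

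A menu member splits the pole pair and selects one *active* bank $(z,i,c)$. In that bank, the switch and padding pairs are split, and each tester follows one of its modes. No pair in another bank is split. For every coordinate $i'$, exactly one voter pair at $x_{i'}$ is split, and its voter is on side $1-z_{i'}$.

This menu is defined by the following linear equations in the split indicators.

- The pole indicator is $1$, and the switch indicators sum to $1$.
- Each padding indicator equals the switch indicator of its bank.
- In each tester, the flag indicators sum to the switch indicator of its bank. Every other indicator in the tester is the sum of the flag indicators of the modes that split that pair.
- The two voter indicators on side $b$ at $x_{i'}$ sum to the total of the switch indicators over all banks whose word has $z_{i'}=1-b$.

Every active bank has $n(5j^*-1)+1$ split pairs, so all menu members have the same size.

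**Admissible labelings.** Fix a menu member with word $z$. Through its direct edges and unsplit voters, $x_i$ is tied three times to $o_{z_i}$ and twice to $o_{1-z_i}$. The six edges from $x_i$ and its voters to the poles therefore cost at least two. Equality holds exactly when $x_i$ agrees with $o_{z_i}$ and its split voter agrees with $o_{1-z_i}$.

The active bank costs at least $n(2j^*+1)$, with equality exactly when its testers are tight. An inactive bank costs zero exactly when it is constant. These minima can be attained together, and their sum does not depend on the menu member. We therefore have a frame whose admissible labelings are those that follow the menu and attain all these minima.

Apply Lemma 2.2, and put $\mu=T+2n+1$. The graph $G$ contains cycles, so its treewidth is exactly two.

**Upper bound.** We describe a hub policy $B$ on regular targets. Guess $x_0$ and read its voters. The split voter identifies $z_0$. Guess $o_{z_0}$ from $x_0$ and the other pole from the split voter. Both pole guesses are correct.

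Now run $A$. When it queries coordinate $i$ with prediction $b$, guess $x_i$ with the label of $o_b$, and return $z_i$ to $A$. Afterward, read the remaining voters, switches, and padding hubs. Apply Lemma 3.1 to every tester.

Consider a regular target with labels in $[q]$ and word $z=(z_0,g)$. If $j(z)\le q$, then $g\in\mathcal C_q$, and there are at most $1+L(A,\mathcal C_q)+2n$ wrong guesses. If $j(z)>q$, each active tester causes at most one wrong guess, so there are at most $1+n+n$. Parts (ii) and (iii) of Lemma 2.2 now prove (i).

**Lower bound.** Let *module $i$* consist of $x_i$, its voters, its banks, and the midpoints of all their pairs. Given $B$, define $A$ by the following simulation. Give $o_b$ label $b+1$. Answer each midpoint of the pole pair with a label in $\{1,2\}$ different from the prediction.

When $B$ first enters module $i\ge1$, let $A$ query coordinate $i$. It predicts $1$ if $B$ predicted label $2$, and $0$ otherwise. On receiving $z_i$, answer $B$ with $z_i+1$. A mistake of $A$ is then a mistake of $B$. When $B$ first enters module $0$, choose $z_0$ so that the answer $z_0+1$ is a mistake.

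On entering any module $i$, also choose its split voter on side $1-z_i$. There are two candidates, so we can ensure that the entry vertex is neither this voter nor one of its midpoints. Later, answer this voter with $2-z_i$, and answer its midpoints incorrectly from $\{1,2\}$. Answer every other vertex of the module with $z_i+1$.

Stop immediately after answering the first query in the last module to be entered. By then $A$ has queried all its coordinates. Its definition does not depend on $q$.

Fix $q\le s$ and $g\in\mathcal C_q$. Run the simulation on $g$. Let $z=(z_0,g)$ be the resulting word, and let $i$ be the last module. Only one vertex of that module has been queried. So one of the banks $(z,i,1)$ and $(z,i,2)$ has no queried vertex, except possibly its root.

Declare this bank active and continue the game, answering as before outside it. Give its switch and padding hubs label $2-z_i$, and answer their midpoints incorrectly from $\{1,2\}$. In its $n$ testers, run the adversary of Lemma 3.2 independently.

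The final labeling is regular and uses labels in $[j(z)]\subseteq[q]$. Policy $B$ errs at all $T$ split midpoints, at $1+M(A,g)$ or more entry vertices, and at $2n$ or more further tester vertices. These three sets of vertices are disjoint. Hence $L_q(B)\ge\mu+M(A,g)$, which proves (ii). □

## 5 Palette frontiers

### 5.1 Every frontier occurs

Loss vectors are nondecreasing, because the target classes are nested. Every frontier is therefore a nonempty finite antichain of nondecreasing integer vectors. The converse holds up to translation.

**Theorem 5.1.** *Let $s\ge2$, and let $\mathcal L$ be a nonempty finite antichain of nondecreasing integer vectors $\ell=(\ell_2,\dots,\ell_s)$. There are a connected simple unweighted graph $G$ of treewidth two and integers $\gamma,\mu$ such that*

$$\operatorname{Front}_s(G,\gamma)=\{(\mu+\ell_2,\dots,\mu+\ell_s):\ell\in\mathcal L\}.$$

*For every larger palette, the frontier is obtained by repeating the last coordinate. The frontiers are the same in all three protocols.*

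*Proof.* Put $\ell_q=\ell_s$ for $q>s$. After a translation, all entries lie in $\{0,\dots,R\}$ for some $R\ge1$. Partition $n=2R|\mathcal L|$ coordinates into blocks of size $2R$, indexed by $\mathcal L$. Let $w_\ell$ be the indicator vector of block $\ell$. With $d$ denoting Hamming distance, define

$$\mathcal C_q=\{g\in\{0,1\}^n: d(g,w_\ell)\ge R-\ell_q\text{ for every }\ell\in\mathcal L\}.$$

These classes are nested and contain the zero word. Predicting the complement of $w_\ell$ makes $n-d(g,w_\ell)$ mistakes on $g$. This policy thus has loss at most $n-R+\ell_q$ on $\mathcal C_q$ for every $q$.

Conversely, take any policy and answer its first $n-R$ queries incorrectly. The possible completions form a subcube of diameter $R$. Distinct words $w_\ell$ are $4R$ apart, so at most one lies at distance less than $R$ from this subcube. Let $\ell$ index that word if it exists, and be arbitrary otherwise.

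Now fix $q$. Answer the next $\ell_q$ queries incorrectly, and answer the last $R-\ell_q$ queries with the bits opposite to $w_\ell$. The resulting word lies in $\mathcal C_q$ and causes at least $n-R+\ell_q$ mistakes. The choice of $\ell$ did not depend on $q$.

The minimal loss vectors for these classes are therefore exactly the vectors $(n-R+\ell_q)_q$ with $\ell\in\mathcal L$. Theorem 4.1 transfers them to a graph. Its upper bound uses the most restrictive protocol, and its lower bound holds for the least restrictive one, so all three frontiers agree. □

### 5.2 Saturation and transfer

In the next three corollaries, every graph is connected, simple, unweighted, and of treewidth two. Each conclusion holds in all three protocols.

**Corollary 5.2.** *Let $\delta_2,\delta_3,\dots$ be nonnegative integers, all but finitely many zero. Some instance has $m_{q+1}-m_q=\delta_q$ for every $q\ge2$. In particular, every integer at least two occurs as $q_0$.*

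*Proof.* Apply Theorem 5.1 to a single vector with these increments. □

**Corollary 5.3.** *For every $r\ge2$ and $D\ge1$, one instance satisfies, for all $s>r$,*

$$m_s=m_r+D,\qquad\Delta^-_{r\leftarrow s}=D.$$

*Moreover, every $s$-label policy $A$ has $L_r(A)\ge m_r+D$ or $L_s(A)\ge m_s+D$.*

*Proof.* On palettes $2,\dots,r+1$, use the two vectors $(D,\dots,D)$ and $(0,\dots,0,2D)$. □

**Corollary 5.4.** *For every $s\ge3$ and $D\ge1$, there is an instance on which every $s$-label policy $A$ has $L_q(A)\ge m_q+D$ for all but at most one $q\in\{2,\dots,s\}$.*

*Proof.* For $2\le p\le s$, put $\ell^{(p)}_q=D(q+\mathbf 1\{q\ne p\})$. These vectors are nondecreasing and pairwise incomparable. Theorem 5.1 gives $m_q=\mu+Dq$, and every loss vector is coordinatewise at least some $\mu+\ell^{(p)}$. □

## 6 Complexity of the mistake bound

Theorem 4.1 lists all words of the simulated classes, so it is not a polynomial reduction. Hiding the auxiliary information in the last module can, however, be done efficiently if we give up the treewidth bound. We first encode quantified formulas in binary classes.

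**Lemma 6.1.** *From a formula $\exists x_1\forall y_1\cdots\exists x_k\forall y_k\,\psi(x,y)$ one can construct, in polynomial time, a circuit accepting a nonempty class $\mathcal C\subseteq\{0,1\}^n$ such that $v(\mathcal C)\le n-k-4$ if the formula is true, and $v(\mathcal C)\ge n-k$ if it is false.*

*Proof.* Put $c=k+3$. Let the codeword $E(x_1,\dots,x_t)$ repeat each of its arguments $2c+3$ times. A word has $k$ blocks, where block $t$ has length $t(2c+3)$. Let $y_t$ be the parity of block $t$.

Call a word *forbidden* if there is an $x\in\{0,1\}^k$ such that every block $t$ is within distance $c$ of $E(x_1,\dots,x_t)$ and $\psi(x,y)$ holds. Let $\mathcal C$ consist of the other words. Majority decoding of the last block finds the only candidate for $x$, so $\mathcal C$ has a polynomial-size circuit. It contains every word with exactly $c+1$ ones in the first block.

If the formula is true, process the blocks in order. Before block $t$, choose $x_t$ by a winning existential strategy, and predict the complement of $E(x_1,\dots,x_t)$. A word giving at most $c$ correct predictions would be forbidden. Hence the loss is at most $n-c-1$.

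If the formula is false, fix a winning universal strategy $y_t=\tau_t(x_1,\dots,x_t)$. Answer incorrectly except at the last query of each block. At that query, the block's two completions are at distance one. So at most one codeword $E(x_1,\dots,x_t)$ is within distance $c$ of either. If there is one, choose the parity $\tau_t(x_1,\dots,x_t)$. Otherwise answer arbitrarily. Whatever the query order, the final word is not forbidden, and it causes at least $n-k$ mistakes. □

**Lemma 6.2.** *From a circuit accepting a nonempty class $\mathcal C\subseteq\{0,1\}^n$ one can construct, in polynomial time, a quadratic polynomial $Q$ that is nonnegative on $\{0,1\}^N$, has polynomially bounded integer coefficients, and has a zero set $\mathcal D\subseteq\{0,1\}^N$ with $|v(\mathcal D)-v(\mathcal C)|\le1$.*

*Proof.* Use NAND gates. A gate with inputs $p,p'$ and output $t$ is described by $p+p'+2t+t'=3$, where $t'$ is an extra bit. Require the circuit's output to be $1$. The resulting linear system has one solution $(t_1,\dots,t_m)\in\{0,1\}^m$ for each $z\in\mathcal C$, and none for other $z$.

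For $i\in[n]$, let *row $i$* consist of $z_i$ and new bits $a_{ij},b_{ij}$ for $0\le j\le2m$. Write $\delta_{ij}=a_{ij}-b_{ij}$, and impose

$$b_{ij}\le z_i\le a_{ij}\quad(0\le j\le 2m),\qquad\sum_i\delta_{i0}=1,\qquad\delta_{ij}+\delta_{i,m+j}=\delta_{i0}\quad(1\le j\le m).$$

Also impose the circuit equations with $t_j=\sum_i\delta_{ij}$. Let $Q$ be the sum of the squared residuals of all the equations and the terms $z_i(1-a_{ij})+b_{ij}(1-z_i)$.

The zeros of $Q$ correspond bijectively to pairs $(z,i)\in\mathcal C\times[n]$. Row $i$ has $(a_{i0},b_{i0})=(1,0)$ and stores the computation. Every other row $i'$ is constant with value $z_{i'}$.

To learn $\mathcal D$, first learn $z$ optimally. Then query the bits $a_{i0},b_{i0}$, predicting $z_i$. The first mistake identifies the special row and hence the target. Thus $v(\mathcal D)\le v(\mathcal C)+1$.

Conversely, simulate a policy for $\mathcal D$. Treat its first query in row $i$ as a query to $z_i$ with the same prediction, and answer all its queries in that row with $z_i$. If row $i$ is entered last, the target $(z,i)$ agrees with all answers given before that entry. The induced policy therefore makes at most one more mistake on $z$ than the original makes on $(z,i)$. Thus $v(\mathcal C)\le v(\mathcal D)+1$. □

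To remove weights we use Proposition 3.3 of Zhou (2026). Take a connected graph with positive integer weights at most $w_{\max}$ and an integer budget $\gamma\ge0$. Replace each vertex by a clique of a common order at least $\max\{\gamma+2,\sqrt{w_{\max}}\}$. Replace each edge of weight $w$ by $w$ distinct edges between the corresponding cliques. The proposition states that the resulting simple unweighted graph has the same minimax values for every palette and all three protocols.

**Theorem 6.3.** *Fix $q\ge2$. Given a connected simple unweighted graph $G$ and nonnegative integers $\gamma,b$, deciding whether $m_q\le b$ is PSPACE-complete. The same holds for both local protocols.*

*Proof.* The game has $|V|$ rounds, and consistency of a history can be checked by enumerating labelings. Depth-first evaluation therefore uses polynomial space.

For hardness, start from a quantified Boolean formula (Stockmeyer and Meyer, 1973) and apply Lemmas 6.1 and 6.2. Build a frame with paired poles $o_0,o_1$ and paired hubs $\xi,\bar\xi$ for each of the $N$ variables of $Q$. The menu is $\{P\}$.

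On assignments with $o_0=0$, $o_1=1$, and $\bar\xi=1-\xi$, we have

$$\xi=\mathbf 1\{\xi\ne o_0\},\qquad 2\xi\eta=\xi+\eta-\mathbf 1\{\xi\ne\eta\},\qquad-\mathbf 1\{\xi\ne\eta\}=\mathbf 1\{\bar\xi\ne\eta\}-1.$$

The last identity also applies when $\eta$ is a pole. Hence $C_{J_0}=2Q+c_0$ on these assignments, for a graph $J_0$ with positive integer weights and a constant $c_0$, both computable in polynomial time.

Let $W$ be one more than the total weight of $J_0$. Obtain $J$ by adding weight $W$ between every nonpole hub and each pole. A labeling that splits all pairs costs at least $(2N+1)W$ if it uses a third label. Otherwise it costs $2NW+2Q+c_0<(2N+1)W$. Thus $\Gamma=2NW+c_0$, and the admissible labelings are the words of $\mathcal D$, written with any two distinct pole labels.

Apply Lemma 2.2. A hub policy can guess $o_0$, read $o_1$, run an optimal policy for $\mathcal D$ by guesses, and read each $\bar\xi$. It makes at most $T+v(\mathcal D)+1$ mistakes.

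An adversary can give the poles labels $1,2$ and answer all $T$ midpoints incorrectly. It treats the first query to either $\xi$ or $\bar\xi$ as a query to that variable, and so forces $T+v(\mathcal D)$ mistakes.

In each protocol, the value is therefore at most $T+n-k-2$ for a true formula, and at least $T+n-k-1$ for a false one. All weights, bundle sizes, and the budget are polynomially bounded. Removing the weights completes the reduction. □

## 7 Discussion

The dependence on the palette changes completely between treewidth one and two. On trees, one traversal is optimal for every palette. At treewidth two, the increments of $m_q$ can vanish for any number of steps and then become arbitrarily large. A frontier can also consist of two distant points, so that moderate concessions on one palette gain nothing on the other.

Two mechanisms account for this. Placing the active bank in the last module keeps auxiliary vertices from revealing the simulated target early. Testers then make extra labels valuable without making them necessary for feasibility: a repeated label only removes one of the adversary's options.

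### Interpretation and scope

The classification is exact for differences of losses. The shift $\mu$ produced by the proof is very large, so the results give no substantial bound on ratios such as $m_{q+1}/m_q$. They concern deterministic policies and realizable targets. The graphs in Theorem 6.3, unlike those in Sections 4 and 5, have unbounded treewidth.

## 8 Conclusion

Up to a common additive constant, enlarging the palette of a bounded-cut class can have the same effect on mistake bounds as enlarging an arbitrary binary class. This determines all palette frontiers up to translation, and each is realized by an unweighted graph of treewidth two.

### Open problems

1. **The size of the shift.** For fixed $r<s$, how small can $m_r$ be on an instance with $\Delta^-_{r\leftarrow s}\ge D$?
2. **Between trees and treewidth two.** Our graphs contain large copies of $K_{2,t}$. Is $q_0$ bounded on unweighted outerplanar graphs?
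3. **Evaluation at small treewidth.** What is the complexity of computing $m_q$ on unweighted graphs of treewidth two?
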